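# A short proof of the face limits for small additive noise on a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform point of a full-dimensional compact polytope in $\mathbb R^d$ is observed with additive noise of scale $b$. Suppose that finitely many noise laws have the same normal projections at all faces of codimension below $k$, and that their differences have finite $k$th absolute moments. Schubr found the exact $b^k$ coefficient of the squared Hellinger distance and characterized its positivity. Schubr also obtained a Poisson limit for $N$ observations when $Nb^k$ has a positive finite limit. We give a shorter proof of this theorem under the same hypotheses. One pointwise bound, obtained by comparing the polytope with a single tangent cone, reduces both limits to one application of dominated convergence. Applied to a finite difference, the same bound gives positivity. It also gives Schubr's $H^{-d}$ estimate from vertex windows for square-integrable signals on the unit ball.

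**Contents**

1 Introduction
2 Hellinger and Poisson limits at the faces of a polytope
3 Recovering a signal on the unit ball from vertex windows

## 1 Introduction

Away from its faces of codimension $k$, a polytope locally coincides with a tangent cone of smaller codimension. Noise laws with matching projections smooth such a cone identically. Two observation densities can therefore differ at a point only through displacements comparable to its distance from those faces. We prove this as an inequality and deduce the leading theorem of Schubr [1, Theorem 3.1], which contains the box theorem [1, Theorem 2.1]. The statements are Schubr's, and we know of no earlier proofs other than those in [1]. No result of [1] is used here.

Section 2 proves the theorem in full. Section 3 reuses its last step to prove the vertex inequality [1, Theorem 4.4]. We do not treat the Gaussian covariance limits, the minimax rates, or the curved and power-law models of [1].

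## 2 Hellinger and Poisson limits at the faces of a polytope

We compute the limit of every continuous homogeneous discrepancy between the observation densities that is dominated by their differences. One choice of discrepancy gives the Hellinger coefficient, and another gives the limit experiment. The polytope need not be simple, and the noise laws may have atoms.

### 2.1 Results

Fix a compact polytope $K=\{y\in\mathbb R^d:n_i\cdot y\le h_i\}$ with nonempty interior. There is one inequality for each facet, and $|n_i|=1$. Faces are nonempty, and $K$ itself is the face of codimension zero.

For a face $F$, let $L_F$ be the orthogonal complement of its tangent space and $\pi_F$ the orthogonal projection onto $L_F$. We write $\pi_F\mu$ for the image of a measure $\mu$. Volume on the affine hull $\operatorname{aff}F$ is denoted by $dx$, with unit mass at a vertex, and $|F|$ is the volume of $F$. The cone

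$$C_F=\{t\in L_F:\ n_i\cdot t\le0\text{ whenever facet }i\text{ contains }F\}$$

is pointed and has interior points in $L_F$. For a finite signed measure $\mu$ on $\mathbb R^d$ and $b>0$, put

$$D_b\mu(y)=\int\mathbf 1_K(y-bz)\,d\mu(z),\qquad S_{\mu,F}(t)=\int\mathbf 1_{C_F}(t-\pi_Fz)\,d\mu(z)\quad(t\in L_F).$$

If $U$ is uniform on $K$ and $Z\sim P$ is independent of $U$, then $U+bZ$ has density $q_{b,P}=D_bP/|K|$. Our normalization is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

Fix $1\le k\le d$. Call $\mu$ *balanced* if $\pi_G\mu=0$ for every face $G$ of codimension less than $k$.

**Theorem 2.1** (Schubr). *Let $(P_\theta)_{\theta\in\Theta}$ be a finite family of probability laws on $\mathbb R^d$. Assume that each difference $\mu=P_\theta-P_{\theta'}$ is balanced and satisfies $\int|z|^k\,d|\mu|(z)<\infty$.*

*(a) For any two members $P,Q$,*

$$\lim_{b\downarrow0}b^{-k}H^2(q_{b,P},q_{b,Q})=\sum_{\operatorname{codim}F=k}\frac{|F|}{|K|}\int_{L_F}\bigl(\sqrt{S_{P,F}}-\sqrt{S_{Q,F}}\bigr)^2\,dt<\infty .$$

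*(b) This limit vanishes if and only if $\pi_FP=\pi_FQ$ at every face $F$ of codimension $k$.*

*(c) Let $N\to\infty$ and $Nb^k\to\lambda\in(0,\infty)$. The experiment of $N$ independent draws from $q_{b,P_\theta}$ converges in Le Cam distance to that of independent Poisson processes, one on $F\times L_F$ for each face $F$ of codimension $k$, with intensities*

$$\frac{\lambda}{|K|}\,S_{P_\theta,F}(t)\,dx\,dt .$$

For a box, the projections are coordinate marginals and the profiles $S_{P,F}$ are survival functions in outward coordinates. This case gives [1, Theorem 2.1].

The proof in [1] expands $\mathbf 1_K$ over subsets of facets, bounds the surviving terms by Hoffman's inequality [2], and trims overlapping tubes. For (c) it crops and Poissonizes the sample, regenerates the discarded points, and repeats the expansion in each cone. For (b) it triangulates the cones and differentiates them as distributions. None of these steps is needed below. We retain from [1] the cancellation by equal projections, the normal coordinates at a face, and the final Fourier argument for injectivity.

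Replacing a polygon locally by a half-plane or wedge is familiar from heat asymptotics, as in van den Berg and Srisatkunarajah [3]. Brosse and Dalalyan [4] obtain tangent-cone profiles for Gaussian smoothing. Our geometric step is an elementary error bound of Hoffman type. Its constant $\gamma$ is essentially the vertex–facet distance of Beck and Shtern [5]; see also [6]. Hellinger transforms are a classical tool [7, 8], and Liese and Lorz [9] use Hellinger integrals for Poisson processes. The measure in Section 2.5 is a switching component from discrete tomography [10]. Convolving it with a cone imitates the passage from a truncated power to a box spline [11], and [1] uses differential analogues of it.

### 2.2 Comparison with one tangent cone

Let $\Sigma$ be the union of the faces of codimension $k$. It contains every face of larger codimension.

**Lemma 2.2.** *There is a constant $A$, depending only on $K$, such that for every balanced $\mu$, every $y\in\mathbb R^d$ and every $b>0$,*

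$$|D_b\mu(y)|\le|\mu|\{z:\ Ab|z|\ge\operatorname{dist}(y,\Sigma)\}.\tag{1}$$

*Proof.* Let $m$ be the number of vertices, and let $\gamma$ be the least positive value of a slack $h_i-n_i\cdot v$ at a vertex $v$. Put

$$A=1+2m\operatorname{diam}(K)/\gamma,\qquad r=\operatorname{dist}(y,\Sigma)/A .$$

We may assume $r>0$. For a face $G$, let $K_G$ be the set cut out by the inequalities of the facets containing $G$. We claim that on the open ball $B(y,r)$ the polytope coincides with a set $T$ that is either empty or equal to some $K_G$ with $\operatorname{codim}G<k$.

If the ball misses $K$, take $T=\varnothing$. Otherwise choose $x\in K\cap B(y,r)$ and write it as a convex combination $x=\sum_v\beta_vv$ of vertices. Call $v$ *heavy* if $\gamma\beta_v\ge2r$. Let $G$ be the smallest face containing the heavy vertices, or an arbitrary vertex if there are none.

The other vertices have total weight at most $2mr/\gamma$. Moving this weight to a point of $G$ shifts $x$ into $G$, by a distance at most $(A-1)r$. Hence

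$$\operatorname{dist}(y,G)<Ar=\operatorname{dist}(y,\Sigma).$$

Thus $G\not\subset\Sigma$, so $\operatorname{codim}G<k$. In particular $G$ is not a vertex, and heavy vertices exist.

A facet that does not contain $G$ omits some heavy vertex $v$. Its slack at $x$ is therefore at least $\gamma\beta_v\ge2r$, and its inequality holds throughout $B(y,r)$. This proves the claim with $T=K_G$.

The normals defining $K_G$ lie in $L_G$, so $\mathbf 1_{K_G}(y-bz)$ depends on $z$ only through $\pi_Gz$. Since $\mu$ is balanced, in either case

$$D_b\mu(y)=\int(\mathbf 1_K-\mathbf 1_T)(y-bz)\,d\mu(z).$$

The integrand has absolute value at most one and vanishes for $b|z|<r$. □

We also need the pointwise limits at a face $F$ of codimension $k$. Fix $x\in\operatorname{aff}F$ and $t\in L_F$. If $x$ is in the relative interior of $F$, the facets through $x$ are exactly those containing $F$. For each $z$ we then have $\mathbf 1_K(x+bt-bz)=\mathbf 1_{C_F}(t-\pi_Fz)$ once $b$ is small. If $x\notin F$, then $x\notin K$ and this indicator is eventually zero. Bounded convergence gives, for every finite signed $\mu$,

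$$\lim_{b\downarrow0}D_b\mu(x+bt)=\begin{cases}S_{\mu,F}(t),&x\in\operatorname{relint}F,\\0,&x\notin F.\end{cases}\tag{2}$$

A point $x\in\operatorname{relint}F$ belongs to no other face of codimension $k$. For small $b$, the face $F$ is therefore the unique one of that codimension nearest to $x+bt$, at distance $b|t|$. Letting $b\downarrow0$ in (1) yields, for balanced $\mu$,

$$|S_{\mu,F}(t)|\le|\mu|\{z:\ A|z|\ge|t|\}.\tag{3}$$

### 2.3 One limit for homogeneous discrepancies

Write $q_b=(q_{b,P_\theta})_{\theta}$ and $S_F=(S_{P_\theta,F})_\theta$ for the vectors of densities and profiles.

**Proposition 2.3.** *Assume the hypotheses of Theorem 2.1. Let $\Phi$ be continuous and positively homogeneous of degree one on $[0,\infty)^\Theta$, with*

$$0\le\Phi(p)\le\max_\theta p_\theta-\min_\theta p_\theta .$$

*Then*

$$\lim_{b\downarrow0}b^{-k}\int\Phi(q_b(y))\,dy=\sum_{\operatorname{codim}F=k}\frac{|F|}{|K|}\int_{L_F}\Phi(S_F(t))\,dt<\infty .$$

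*Proof.* Put $M=\sum_{\theta,\theta'}|P_\theta-P_{\theta'}|$, a finite measure with finite $k$th moment. Put $f_b=|K|\Phi(q_b)=\Phi((D_bP_\theta)_\theta)$, so that

$$f_b\le\sum_{\theta,\theta'}|D_b(P_\theta-P_{\theta'})| .$$

Let $W=\{y:\operatorname{dist}(y,K)\le1\}$. Outside $W$ only displacements with $b|z|>1$ contribute. By Fubini's theorem,

$$b^{-k}\int_{W^c}f_b\le|K|\,b^{-k}M\{|z|>1/b\}\le|K|\int_{|z|>1/b}|z|^k\,dM\longrightarrow0 .$$

Partition $W$ into cells $W_F$ by assigning each point to its nearest face of codimension $k$, with ties broken in a fixed order. The orthogonal coordinates $y=x+bt$ give

$$b^{-k}\int_{W_F}f_b=\int_{\operatorname{aff}F}\int_{L_F}(\mathbf 1_{W_F}f_b)(x+bt)\,dt\,dx .$$

If $x+bt\in W_F$, then $x$ lies in the bounded projection $W'$ of $W$ onto $\operatorname{aff}F$. Moreover $\operatorname{dist}(x+bt,\Sigma)=\operatorname{dist}(x+bt,F)\ge b|t|$. By (1), the integrand is at most

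$$\mathbf 1_{W'}(x)\,M\{z:\ A|z|\ge|t|\}.$$

This bound does not depend on $b$. It is integrable because $\dim L_F=k$ and $\int|z|^k\,dM<\infty$.

For $x\in\operatorname{relint}F$, the point $x+bt$ eventually lies in $W_F$, so (2) shows that the integrand tends to $\Phi(S_F(t))$. For $x\notin F$ it tends to zero, since $\Phi(0)=0$. The relative boundary of $F$ is null. Dominated convergence and summation over $F$ finish the proof. □

Take $\Phi(p)=(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2$, which is at most $|p_\theta-p_{\theta'}|$. This proves Theorem 2.1(a).

### 2.4 The critical experiment

Let $\Lambda$ be the closed probability simplex on $\Theta$. For $\alpha\in\Lambda$ put

$$p^\alpha=\prod_{\theta:\,\alpha_\theta>0}p_\theta^{\alpha_\theta},\qquad\Phi_\alpha(p)=\sum_\theta\alpha_\theta p_\theta-p^\alpha .$$

The function $\Phi_\alpha$ is the gap between an arithmetic and a geometric mean, so Proposition 2.3 applies to it.

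The *Hellinger transform* of an experiment with densities $p=(p_\theta)$ is $\mathcal H(\alpha)=\int p^\alpha$. It does not depend on the dominating measure, and it multiplies over independent observations. We use two classical facts [7, 8, 9]. Their short proofs are recalled in Section 2.6.

**Lemma 2.4.** *Let $\Theta$ be finite, and let all sample spaces be standard Borel.*

*(i) If the Hellinger transforms of experiments $\mathcal E_n$ converge pointwise on $\Lambda$ to that of an experiment $\mathcal E$, then $\mathcal E_n\to\mathcal E$ in Le Cam distance.*

*(ii) A Poisson process with bounded intensity functions $f=(f_\theta)$ on a $\sigma$-finite measure space has transform $\exp\{-\int\Phi_\alpha(f)\}$.*

Each $q_{b,P_\theta}$ has mass one, so $\int q_b^\alpha=1-\int\Phi_\alpha(q_b)$. When $Nb^k\to\lambda$, Proposition 2.3 shows that the transform of the sample satisfies

$$\Bigl(1-\int\Phi_\alpha(q_b)\Bigr)^N\longrightarrow\exp\Bigl\{-\lambda\sum_{\operatorname{codim}F=k}\frac{|F|}{|K|}\int_{L_F}\Phi_\alpha(S_F)\,dt\Bigr\}.$$

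By (ii), the right side is the transform of the stated Poisson experiment. Now (i) proves Theorem 2.1(c).

### 2.5 Positivity by finite differences

Let $\mu=P-Q$ and fix a face $F$ of codimension $k$. If $\pi_F\mu=0$, then $S_{\mu,F}=0$. For (b) it remains to show that $S_{\mu,F}=0$ almost everywhere forces $\pi_F\mu=0$.

Every face $G$ of smaller codimension has a tangent vector $e_G$ with $\pi_Fe_G\ne0$, because $\dim G>\dim F$. The vectors $w\in L_F$ with $w\cdot t>0$ on $C_F\setminus\{0\}$ form a nonempty open cone. Choose a unit vector $w$ in it with $w\cdot e_G\neq0$ for all these $G$, and rescale each $e_G$ so that $w\cdot e_G=4$. Define the convolution product

$$\nu=\mathop{\ast}_{\operatorname{codim}G<k}(\delta_0-\delta_{e_G}).\tag{4}$$

The projection $\pi_G$ annihilates the factor indexed by $G$, so $\nu$ is balanced. Also, $\nu$ is $\delta_0$ plus finitely many signed atoms in $\{w\cdot z\ge4\}$.

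By (3), the bounded function $g=S_{\nu,F}$ has compact support. It agrees with $\mathbf 1_{C_F}$ on $\{w\cdot t<4\}$, so it is nonzero on a set of positive measure. Its Fourier transform is therefore real analytic and nonzero on a dense set. Associativity of convolution on $L_F$ gives

$$g*\pi_F\mu=\mathbf 1_{C_F}*\pi_F\nu*\pi_F\mu=S_{\mu,F}*\pi_F\nu .$$

If $S_{\mu,F}=0$ almost everywhere, then $\widehat g\,\widehat{\pi_F\mu}=0$. The continuous function $\widehat{\pi_F\mu}$ vanishes on a dense set, so $\pi_F\mu=0$. This completes the proof of Theorem 2.1. □

### 2.6 The two facts on Hellinger transforms

*Proof of Lemma 2.4.* (i) Dominate an experiment by the sum of its laws, so that its density vector $p$ takes values in $\Lambda$. Let $\sigma$ be the image of that sum under $p$. The statistic $p$ is sufficient, its law under $\theta$ is $p_\theta\,d\sigma(p)$, and $\mathcal H(\alpha)=\int p^\alpha\,d\sigma(p)$.

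The transform determines $\sigma$. To see this, let $\Lambda_I$ be the set of points of $\Lambda$ with support exactly $I$, and use downward induction on $I$. For $\alpha\in\Lambda_I$, only the sets $\Lambda_J$ with $J\supseteq I$ contribute to $\mathcal H(\alpha)$, and the contributions with $J\ne I$ are already known. Fix $\theta_0\in I$. The remaining term is the Laplace transform of $p_{\theta_0}\,d\sigma$ on $\Lambda_I$, in the coordinates $\log(p_\theta/p_{\theta_0})$, $\theta\in I\setminus\{\theta_0\}$. It is finite and known on an open set, so it determines $\sigma$ on $\Lambda_I$.

The measures $\sigma_n$ of $\mathcal E_n$ all have mass $|\Theta|$ on the compact set $\Lambda$, and each $p^\alpha$ is continuous. Convergence of the transforms therefore implies $\sigma_n\to\sigma$ weakly. Choose couplings $\kappa_n$ of $\sigma_n$ and $\sigma$ with $\int|p-p'|\,d\kappa_n\to0$. The conditional law of $p'$ given $p$ is a Markov kernel independent of $\theta$. It carries $p_\theta\,d\sigma_n$ to within $\int|p_\theta-p'_\theta|\,d\kappa_n$ of $p'_\theta\,d\sigma$ in total variation. The reverse conditional law gives the same bound in the other direction.

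(ii) On a window $V$ of finite measure, the process has density $e^{-\int_Vf_\theta}\prod_{j\le n}f_\theta(x_j)$ with respect to $\sum_n dx_1\cdots dx_n/n!$. Summing over $n$ gives the transform $\exp\{-\int_V\Phi_\alpha(f)\}$.

Let $V$ increase to the whole space. With respect to the sum of the laws, the densities of the restricted processes form bounded martingales converging to the full densities. Hence the transforms converge. The exponents converge by monotone convergence, since $\Phi_\alpha\ge0$. □

## 3 Recovering a signal on the unit ball from vertex windows

At $k=d$ the measure (4) makes all vertex profiles compactly supported at once. Its atoms away from the origin move the unit ball off itself, so convolution with it can be undone by a cutoff. These two properties give a quantitative form of the injectivity just proved.

### 3.1 Result

Let $B_R$ be the closed ball of radius $R$ about the origin. We identify a function $u$ with the measure $u\,dz$, so that $S_{u,v}=\mathbf 1_{C_v}*u$ at a vertex $v$. Put $T_bu=D_bu/|K|$ and $\widehat u(\xi)=\int e^{-i\xi\cdot z}u(z)\,dz$.

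**Theorem 3.1** (Schubr). *There are positive constants $R,C,b_0$, depending only on $K$, such that for every real $u\in L^2$ supported in $B_1$ and every $0<b\le b_0$,*

$$\|u\|_{H^{-d}(\mathbb R^d)}\le C\Bigl(\sum_v\|S_{u,v}\|^2_{L^2(B_R)}\Bigr)^{1/2}\le C|K|\,b^{-d/2}\|T_bu\|_2 .$$

*The left side may be replaced by the $H^{-d}$ norm on the torus $\mathbb R^d/(8\mathbb Z)^d$.*

The proof in [1] uses triangulations, exponential weights, the removal of frequency strips and an absorption argument. We keep only its idea of assigning an extremal vertex to each frequency [1, Lemma 4.3].

### 3.2 The transform of a differenced cone

Take $k=d$, and construct $\nu$ by (4) with $F$ any one vertex. By (3), $g_v=\mathbf 1_{C_v}*\nu$ has compact support for every vertex $v$.

For almost every $\xi$, the functional $\xi\cdot x$ has a unique minimizing vertex $v$ on $K$. Then $\xi\cdot t>0$ on $C_v\setminus\{0\}$, and

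$$\infty>I_v(\xi):=\int_{C_v}e^{-\xi\cdot t}\,dt\ge\int_{C_v}e^{-|\xi||t|}\,dt\ge c\,|\xi|^{-d},$$

where $c>0$ depends only on $K$. For $s>0$, translation and scaling give

$$s^d\int g_v(t)e^{-s\xi\cdot t}\,dt=I_v(\xi)\int e^{-s\xi\cdot z}\,d\nu(z).$$

Both sides are entire in $s$. Setting $s=i$ yields $|\widehat g_v(\xi)|\ge c|\xi|^{-d}|\widehat\nu(\xi)|$. By Plancherel's theorem,

$$\|\nu*u\|_{H^{-d}}^2\le C_1\sum_v\|g_v*u\|_2^2.\tag{5}$$

### 3.3 Removing the differences

Choose a smooth $\chi$ equal to one on $B_1$ and supported in $B_2$. The function $\nu*u$ is $u$ plus a function supported in $\{w\cdot z\ge3\}$, so $u=\chi\,(\nu*u)$. Multiplication by $\chi$ is bounded on $H^{-d}$, by duality and the Leibniz rule. Thus

$$\|u\|_{H^{-d}}\le C_2\|\nu*u\|_{H^{-d}}.$$

On the right of (5), the function $g_v*u=\nu*S_{u,v}$ is supported in a ball depending only on $K$. There it is a fixed finite linear combination of translates of $S_{u,v}$. Hence $\|g_v*u\|_2\le C_3\|S_{u,v}\|_{L^2(B_R)}$ for a fixed $R$. This proves the first inequality of the theorem.

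For small $b$ the windows $v+bB_R$ are disjoint, and $|K|T_bu(v+bt)=S_{u,v}(t)$ for $|t|\le R$. A change of variables gives the second inequality. Finally, every smooth torus function $\varphi$ satisfies $\int u\varphi=\int u\chi\varphi$ and $\|\chi\varphi\|_{H^d(\mathbb R^d)}\le C_4\|\varphi\|_{H^d(\mathbb T^d)}$. Duality gives the torus statement. □

## Statements and Declarations

**AI assistance.** This paper was written by an AI model. Its proofs have not been refereed or machine-checked.
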